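# A Short Proof of the Convergence of Coordinate Ascent Variational Inference in Singular Models

Claude

*Autonomous unpublished manuscript*

Coordinate ascent variational inference (CAVI) is the usual algorithm for computing mean-field approximations. For a singular model in standard form with real log canonical threshold (RLCT) $\lambda$ and multiplicity $m$, the main theorem of Plummer, Bhattacharya, Pati and Yang [1] asserts that CAVI has $m$ locally attracting fixed points at large sample size $n$, each with evidence lower bound (ELBO) of order $-\lambda\log n+C$. This article gives a short, self-contained proof of a stronger result, with one necessary correction: there is exactly one fixed point, so the count in [1] is false when $m\ge2$. In logarithmic coordinates, a sweep of CAVI is a contraction. The fixed point therefore attracts every initialization at a geometric rate, for every $n$. An exact identity then gives $\mathrm{ELBO}=-\lambda\log n+C+o(1)$ with $C$ explicit.

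## 1. Introduction

Variational inference replaces a posterior, known through an unnormalized density $\gamma$, by the member of a tractable family that maximizes

$$\mathrm{ELBO}_\gamma(\rho)=\mathbb E_\rho[\log\gamma]-\mathbb E_\rho[\log\rho]\le\log\int\gamma .$$

In the *mean-field* approximation the family consists of the product densities $\rho=\otimes_j\rho_j$. CAVI visits the factors in turn and optimizes each while holding the others fixed; see Blei et al. [2] for an introduction.

General convergence theorems for CAVI place structural assumptions on the target. Bhattacharya et al. [3] assume a bound on a generalized correlation between blocks. Arnese and Lacker [4] and Lavenant and Zanella [5] assume log-concavity, and Caprio et al. [6] give conditions for contraction in Wasserstein distance.

The study of CAVI for singular models in standard form begins with Bhattacharya, Pati and Plummer [7]. They bound the optimal ELBO below by $-\lambda\log n$ plus a constant, and they show that this order is sharp in dimension two by analyzing the dynamics. Wei and Lau [8] tighten the lower bound. The closest work to ours is Plummer et al. [1, Theorem 3.1], which treats arbitrary dimension. Its argument substitutes a proposed asymptotic form for the fixed points, computes the full Jacobian of a sweep recursively, appeals to Gershgorin's theorem, and imports the ELBO asymptotics from the journal version of [7].

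In this article we replace those steps by one integration by parts and one observation about stochastic matrices. No entry of the Jacobian is computed, and no result about singular models is used. For $m=1$ we obtain the theorem of [1] as stated. For $m\ge2$ we disprove the existence of $m$ distinct fixed points and prove all its remaining assertions. In both cases we strengthen local attraction for large $n$ to global attraction for all $n$, and we identify the constant in the ELBO.

Two of the ideas come from other subjects. In our coordinates CAVI has the form of sequential best response in a Cournot oligopoly whose reaction curves have slopes in $(-1,0]$. Reducing such an equilibrium to a single aggregate is classical [9], as is the study of convergence of Cournot adjustment processes [10, 11], and we claim no priority for the abstract principle in Lemma 3.2. We prove that lemma by Doeblin's minorization argument for Markov chains [12, Chapter 2].

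Section 2 fixes notation. Section 3 states the theorem and derives it from two lemmas, whose proofs are in Appendix A. Section 4 compares the result with the simulations reported in [1], and Section 5 concludes.

## 2. Background

### 2.1. Problem Setup and Notation

Let $d\ge2$, $[d]=\{1,\dots,d\}$ and $n>0$. As in [1], the target is the *standard form*

$$\gamma_K(u)=u^{\mathrm h}\exp\{-nu^{2\mathrm k}\},\qquad u\in[0,1]^d,$$

where $u^{\mathrm h}=\prod_ju_j^{h_j}$ and $u^{2\mathrm k}=\prod_ju_j^{2k_j}$. We leave it unnormalized, so the ELBO is a lower bound for $\log\mathcal Z_K(n)$, where $\mathcal Z_K(n)=\int\gamma_K$. In applications the exponents are nonnegative integers. We need only $h_j>-1$, $k_j\ge0$ and $\mathrm k\ne0$.

### 2.2. Singular Models

Set $\lambda_j=(h_j+1)/(2k_j)$, with $\lambda_j=\infty$ if $k_j=0$. The RLCT, the set of coordinates attaining it, and the multiplicity are

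$$\lambda=\min_j\lambda_j,\qquad M=\{j:\lambda_j=\lambda\},\qquad m=|M|.$$

Standard forms describe singular posteriors locally after a resolution of singularities. They satisfy $\log\mathcal Z_K(n)=-\lambda\log n+(m-1)\log\log n+O(1)$; see Watanabe [13]. This expansion motivates the theorem but plays no part in its proof.

## 3. Convergence of the CAVI Algorithm

### 3.1. CAVI for the Standard Form

For $j\in[d]$, $\beta\ge0$ and $u\in[0,1]$, define

$$B_j(\beta)=\int_0^1u^{h_j}e^{-\beta u^{2k_j}}\,du,\qquad f_{j,\beta}(u)=\frac{u^{h_j}e^{-\beta u^{2k_j}}}{B_j(\beta)},\qquad G_j(\beta)=\int_0^1u^{2k_j}f_{j,\beta}(u)\,du.$$

The function $G_j$ is smooth and takes values in $(0,1]$. The substitution $x=u^{2k_j}$ shows that it depends on $(k_j,h_j)$ only through $\lambda_j$. It is written $G(\lambda_j,\cdot)$ in [1].

The CAVI update $\rho_j\propto\exp\{\mathbb E_{\rho_{-j}}\log\gamma_K\}$ produces $\rho_j=f_{j,n\mu_j}$ with $\mu_j=\prod_{s\ne j}\mathbb E_{\rho_s}[u_s^{2k_s}]$. A sweep through the coordinates is therefore the map $F:\mu^{(t)}\mapsto\mu^{(t+1)}$ on $[0,\infty)^d$ given by

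$$\mu_j^{(t+1)}=\prod_{s<j}G_s\big(n\mu_s^{(t+1)}\big)\prod_{s>j}G_s\big(n\mu_s^{(t)}\big),\qquad j\in[d].\tag{3.1}$$

For $\rho=\otimes_jf_{j,\beta_j}$, taking the expectation of $\log\gamma_K-\log\rho$ gives

$$\mathrm{ELBO}_{\gamma_K}(\rho)=-n\prod_jG_j(\beta_j)+\sum_j\beta_jG_j(\beta_j)+\sum_j\log B_j(\beta_j).\tag{3.2}$$

**Theorem 3.1.** *Consider a standard form with RLCT $\lambda$ and any multiplicity $m$.*

*(a) For every $n>0$, the recursion (3.1) has exactly one fixed point $\mu^*$. Every orbit converges to $\mu^*$ geometrically, and the Jacobian of $F$ at $\mu^*$ has spectral radius less than $1$.*

*(b) Let $\rho^*=\otimes_jf_{j,n\mu_j^*}$. As $n\to\infty$,*

$$\mathrm{ELBO}_{\gamma_K}(\rho^*)=-\lambda\log n+C+o(1),$$

*where*

$$C=(d-1)\lambda(1-\log\lambda)+\sum_{j\in M}\log\frac{\Gamma(\lambda)}{2k_j}+\sum_{j\notin M}\log\big(c_j^\lambda B_j(c_j)\big)\tag{3.3}$$

*and, for $j\notin M$, $c_j$ is the unique positive solution of $c_jG_j(c_j)=\lambda$.*

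Both parts rest on the monotonicity of

$$T_j(\beta):=\beta G_j(\beta).$$

Section 3.1.1 uses it to evaluate the ELBO at an arbitrary fixed point. Section 3.1.2 uses it to show that a sweep is a contraction, which settles existence, uniqueness and stability together.

#### 3.1.1. Fixed Points and Their ELBO

The following lemma is proved in Appendix A.1.

**Lemma 3.1.** *On $[0,\infty)$ we have $G_j'\le0$ and $T_j'>0$. Moreover, $T_j$ maps $[0,\infty)$ onto $[0,\lambda_j)$.*

*Proof of Theorem 3.1(b).* For each $n$, take any fixed point $\mu^*$ and put $\beta_j=n\mu_j^*$ and $\tau=n\prod_sG_s(\beta_s)$. The fixed point equations say that $\beta_j=n\prod_{s\ne j}G_s(\beta_s)$. Multiplying by $G_j(\beta_j)$, and then taking the product over $j$, gives

$$T_j(\beta_j)=\tau\quad\text{for all }j,\qquad\qquad\prod_j\beta_j=n\tau^{d-1}.\tag{3.4}$$

By the first identity, (3.2) equals $(d-1)\tau+\sum_j\log B_j(\beta_j)$. Using the second to express $\log n$, we obtain the exact formula

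$$\mathrm{ELBO}_{\gamma_K}(\rho^*)+\lambda\log n=(d-1)(\tau-\lambda\log\tau)+\sum_j\log\big(\beta_j^\lambda B_j(\beta_j)\big).\tag{3.5}$$

Now let $n\to\infty$. Lemma 3.1 and (3.4) give $\tau<\lambda$, so $\prod_sG_s(\beta_s)=\tau/n\to0$. Each $G_s$ is positive and continuous, so $\bar\beta:=\max_s\beta_s\to\infty$. Since

$$\lambda>\tau\ge\min_sT_s(\bar\beta)\longrightarrow\lambda,$$

we have $\tau\to\lambda$. Hence $\beta_j=T_j^{-1}(\tau)$ tends to $c_j=T_j^{-1}(\lambda)\in(0,\infty)$ if $j\notin M$, and to infinity if $j\in M$. In the latter case, the substitution $x=\beta_ju^{2k_j}$ gives

$$\beta_j^\lambda B_j(\beta_j)=\frac1{2k_j}\int_0^{\beta_j}x^{\lambda-1}e^{-x}\,dx\longrightarrow\frac{\Gamma(\lambda)}{2k_j}.$$

The right side of (3.5) therefore converges to $C$. $\square$

#### 3.1.2. Global Stability of the Fixed Point

Equip $\mathbb R^d$ with the norm

$$\|x\|=\sum_j|x_j|+\Big|\sum_jx_j\Big|.$$

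The next lemma is proved in Appendix A.2.

**Lemma 3.2.** *Let $0<\varepsilon<1$, and let $\psi_1,\dots,\psi_d:(-\infty,0]\to(-\infty,0]$ be differentiable with $-1+\varepsilon\le\psi_j'\le0$. Let $S$ be the map on $(-\infty,0]^d$ that performs the replacements*

$$z_j\leftarrow\psi_j\Big(\sum_{s\ne j}z_s\Big)$$

*successively for $j=1,\dots,d$. Then $\|S(z)-S(\tilde z)\|\le(1-\varepsilon^d)\|z-\tilde z\|$ for all $z,\tilde z$.*

*Proof of Theorem 3.1(a).* Take $\psi_j(y)=\log G_j(ne^y)$ for $y\le0$. With $\beta=ne^y\in(0,n]$,

$$\psi_j'(y)=\frac{\beta G_j'(\beta)}{G_j(\beta)}=-1+\frac{T_j'(\beta)}{G_j(\beta)}.$$

By Lemma 3.1, $\psi_j'\le0$, and the positive continuous functions $T_j'/G_j$ have a common lower bound $\varepsilon\in(0,1)$ on $[0,n]$. So $S$ is a contraction with constant $\kappa=1-\varepsilon^d$, and Banach's theorem provides a fixed point $z^*$.

Along any orbit of (3.1), set $z_j^{(t)}=\log G_j(n\mu_j^{(t)})$. The recursion becomes

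$$\mu_j^{(t+1)}=\exp\Big\{\sum_{s<j}z_s^{(t+1)}+\sum_{s>j}z_s^{(t)}\Big\},$$

so that $z^{(t+1)}=S(z^{(t)})$. Define $\mu_j^*=\exp\{\sum_{s\ne j}z_s^*\}$. The exponential is $1$-Lipschitz on $(-\infty,0]$, and hence

$$\|\mu^{(t+1)}-\mu^*\|_\infty\le\|z^{(t+1)}-z^*\|+\|z^{(t)}-z^*\|\le2\kappa^t\|z^{(0)}-z^*\|.\tag{3.6}$$

Thus every orbit converges geometrically to $\mu^*$. Since $F$ is continuous, $\mu^*$ is a fixed point, and there can be no other.

Letting $t\to\infty$ also gives $z_j^*=\log G_j(n\mu_j^*)$. By smoothness there is a constant $L$ with $\|z^{(0)}-z^*\|\le L\|\mu^{(0)}-\mu^*\|_\infty$ for $\mu^{(0)}$ near $\mu^*$. If $J$ is the Jacobian of $F$ at $\mu^*$, then (3.6) and the chain rule give $\|J^{t+1}\|_\infty\le2L\kappa^t$ for all $t$. Every eigenvalue of $J$ therefore has modulus at most $\kappa<1$. $\square$

#### 3.1.3. The Role of Multiplicity

The multiplicity governs the location of the fixed point.

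**Corollary 3.1.** *The coordinates $\mu_j^*$, $j\in M$, are all equal. As $n\to\infty$,*

$$\mu_j^*\sim\Big(\frac{\lambda^{d-1}}{\prod_{s\notin M}c_s}\Big)^{1/m}n^{(1-m)/m}\quad(j\in M),\qquad\mu_j^*\sim\frac{c_j}{n}\quad(j\notin M).$$

*Proof.* The functions $T_j$, $j\in M$, coincide and are injective, so the first identity in (3.4) makes the corresponding $\beta_j$ equal. The asymptotics follow from the second identity and the limits $\beta_s\to c_s$ for $s\notin M$. $\square$

These are the orders given in [1, Lemma 3.1]. The equations there constrain only the product of the coordinates in $M$. They result from replacing $T_j(\beta_j)$ by its limit $\lambda$ for $j\in M$, and this discards the condition that forces those coordinates to be equal.

The failure of the count can also be checked directly. If $d=m=2$, then $G_1=G_2=G$, and a fixed point satisfies $\mu_1=G(n\mu_2)$ and $\mu_2=G(n\mu_1)$. Hence

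$$n\mu_1G(n\mu_1)=n\mu_1\mu_2=n\mu_2G(n\mu_2).$$

Lemma 3.1 gives $\mu_1=\mu_2$. Since $G$ is nonincreasing, $\mu=G(n\mu)$ has at most one solution. Two distinct fixed points are thus impossible at any sample size.

## 4. Comparison with Published Simulations

The numerical values in this section are illustrations and are not used in the proof.

### 4.1. The Constant in Theorem 3.1

Plummer et al. [1, Table 2] regress the computed ELBO on $\log n$ and $\log\log n$ in four cases with $d=4$. Once the $\lambda_j$ are fixed, $\mathrm k$ affects the ELBO only through the additive term $-\sum_j\log(2k_j)$. We evaluate (3.3) using the values of $\lambda_j$ and $c_j$ in [1, Table 1] and the normalization $k_j=1$, $h_j=2\lambda_j-1$. This normalization is inferred from the reported intercepts; the multi-indices printed in [1] would shift the constants.

| Case | $(\lambda_1,\lambda_2,\lambda_3,\lambda_4)$ | $C$ from (3.3) | Intercept in [1] |
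|---|---|---|---|
| 1 | $(1/4,1/3,1/3,1/2)$ | 2.513 | 2.513 |
| 2 | $(1/3,1/3,1/2,1/2)$ | 2.133 | 2.133 |
| 3 | $(1/3,1/3,1/3,1/2)$ | 2.700 | 2.700 |
| 4 | $(1/5,1/5,1/5,1/5)$ | 4.889 | 4.877 |

In Case 4 the other fitted coefficients absorb part of the constant. At $\log n=13$, the full fitted curve gives $\mathrm{ELBO}+\lambda\log n\approx4.889$.

### 4.2. Apparent Asymmetric Fixed Points

In Case 2, the output in [1, Table 1] corresponds to $\beta_1\approx416$ and $\beta_2\approx17.2$, whereas Corollary 3.1 requires $\beta_1=\beta_2$. By (A.1) below, $\lambda-T_j(\beta)\sim\beta^\lambda e^{-\beta}/\Gamma(\lambda)$ as $\beta\to\infty$ for $j\in M$. The reported point therefore violates $T_1(\beta_1)=T_2(\beta_2)$ by only about $3\times10^{-8}$. An iterate can thus look stationary while it is still far from $\mu^*$.

## 5. Conclusion

For a standard form of any dimension and multiplicity, we have shown that:

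1. CAVI has a single fixed point, which attracts all orbits geometrically at every sample size.
2. The ELBO at this point is $-\lambda\log n+C+o(1)$, with $C$ given by (3.3).

Two questions are left open. Our contraction constant depends on $n$ and has not been optimized, so the sharp dependence of the running time on $n$ and $m$ remains to be determined. Also, as in [1], we have omitted the positive factor $b(u)$ that multiplies a general standard form. A nonseparable factor destroys the recursion (3.1), and it would be useful to know which factors preserve uniqueness.

## References

[1] S. Plummer, A. Bhattacharya, D. Pati and Y. Yang. Asymptotic behavior of the coordinate ascent variational inference in singular models. *Conference on Parsimony and Learning*, PMLR 280:652–674, 2025.

[2] D. M. Blei, A. Kucukelbir and J. D. McAuliffe. Variational inference: A review for statisticians. *Journal of the American Statistical Association*, 112:859–877, 2017.

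[3] A. Bhattacharya, D. Pati and Y. Yang. On the convergence of coordinate ascent variational inference. arXiv:2306.01122, 2023.

[4] M. Arnese and D. Lacker. Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. arXiv:2404.08792, 2024.

[5] H. Lavenant and G. Zanella. Convergence rate of random scan coordinate ascent variational inference under log-concavity. arXiv:2406.07292, 2024.

[6] R. Caprio, A. Corenflos and S. Power. Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253, 2026.

[7] A. Bhattacharya, D. Pati and S. Plummer. Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537, 2020. Our description follows this preprint; [1] cites a later version, with Y. Yang, in *Statistical Science*.

[8] S. Wei and E. Lau. Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035, 2023.

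[9] F. Szidarovszky and S. Yakowitz. A new proof of the existence and uniqueness of the Cournot equilibrium. *International Economic Review*, 18:787–789, 1977.

[10] A. al-Nowaihi and P. L. Levine. The stability of the Cournot oligopoly model: A reassessment. *Journal of Economic Theory*, 35:307–321, 1985.

[11] L. Thorlund-Petersen. Iterative computation of Cournot equilibrium. *Games and Economic Behavior*, 2:61–75, 1990.

[12] D. W. Stroock. *An Introduction to Markov Processes*. Springer, 2005.

[13] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

## A. Appendix

### A.1. Proof of Lemma 3.1

If $k_j=0$, then $G_j\equiv1$ and $T_j(\beta)=\beta$, so the claims hold. Suppose $k_j>0$. Differentiating under the integral shows that $-G_j'(\beta)$ is the variance of $u^{2k_j}$ under $f_{j,\beta}$, so $G_j'\le0$.

Integrating the derivative of $u^{h_j+1}e^{-\beta u^{2k_j}}$ over $[0,1]$ gives $e^{-\beta}=\big(h_j+1-2k_jT_j(\beta)\big)B_j(\beta)$. Equivalently,

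$$T_j(\beta)=\lambda_j-\Big(2k_j\int_0^1u^{h_j}e^{\beta(1-u^{2k_j})}\,du\Big)^{-1}.\tag{A.1}$$

The integral has a strictly positive derivative in $\beta$, and it tends to infinity by monotone convergence. Hence $T_j'>0$, and $T_j$ increases from $T_j(0)=0$ to the limit $\lambda_j$. $\square$

### A.2. Proof of Lemma 3.2

Run the replacements from $z$ and $\tilde z$ side by side. Let $(\delta_1,\dots,\delta_d)$ be the current difference of the two vectors, and adjoin a coordinate $\delta_0=-\sum_{s=1}^d\delta_s$. Then $\delta=(\delta_0,\dots,\delta_d)$ has sum zero, and its $\ell^1$ norm is the distance between the two vectors in $\|\cdot\|$.

At step $j$, the two arguments of $\psi_j$ differ by $-(\delta_0+\delta_j)$. By the mean value theorem, there is $a_j\in[\varepsilon,1]$ such that the step acts as

$$(\delta_0,\delta_j)\longmapsto\big(a_j(\delta_0+\delta_j),\ (1-a_j)(\delta_0+\delta_j)\big),$$

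with the other coordinates unchanged. In words, it pools the mass at sites $0$ and $j$, and leaves the fraction $a_j$ at site $0$ and the rest at site $j$. This is multiplication by a nonnegative matrix $P_j$ whose columns sum to $1$.

The whole sweep multiplies the initial $\delta$ by $P=P_d\cdots P_1$, which is also nonnegative with column sums $1$. A unit mass at site $i\ge1$ stays there until step $i$, when at least $\varepsilon$ of it moves to site $0$. Every step retains at least the fraction $\varepsilon$ of the mass already at site $0$. Thus $P_{0i}\ge\varepsilon^d$ for all $i=0,\dots,d$.

Subtract $\varepsilon^d$ from each entry in row $0$ of $P$. The resulting matrix $Q$ is nonnegative with column sums $1-\varepsilon^d$, and $Q\delta=P\delta$ because $\delta$ has sum zero. Therefore

$$\|S(z)-S(\tilde z)\|=\|Q\delta\|_1\le(1-\varepsilon^d)\|\delta\|_1=(1-\varepsilon^d)\|z-\tilde z\|.\qquad\square$$
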